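# Order Barriers for Distributed Approximations of the Centralized Gradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Gradient Tracking algorithm is a singular perturbation of the centralized gradient method. In this letter we determine how closely any distributed algorithm can follow this reduced system. We consider costs with Lipschitz gradients in a fixed dimension $d\ge3$, and measure the worst-case error after $\lfloor1/\gamma\rfloor$ steps of size $\gamma$. With one gradient evaluation and one communication round per step, the Gradient Tracking has error $O(\gamma^2)$. We prove that, on every strongly connected network that is not complete, no deterministic algorithm with this budget has a higher order, even with unlimited memory and message size. More generally, allow on average $a\ge1$ evaluations per agent and $b$ rounds per step, with $0<b<D$. The best deterministic order that can be guaranteed on all networks of diameter $D$ is exactly $2+\lfloor (a-1)/(1-b/D)\rfloor$, and randomization adds exactly one half. The lower bounds hold even for strongly convex costs.**

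***Index Terms*—Distributed optimization, singular perturbations, oracle complexity, lower bounds.**

## I. Introduction

Many distributed algorithms are designed to imitate a centralized one. The Gradient Tracking [1]–[3] is the main example in consensus optimization. Carnevale and Notarstefano [4] wrote it as a singularly perturbed system, with a consensus mechanism as boundary layer and the centralized gradient method as reduced system. From this form they derived convergence to the set of stationary points for nonconvex costs, and they proposed it as a basis for designing further algorithms. See [5] for a recent development of this viewpoint.

The analysis in [4] leaves a quantitative question. How close is the algorithm to its reduced system, and how much closer could a different fast dynamics bring it? This is of particular interest for nonconvex costs, where the trajectory decides which stationary point is reached.

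Known lower bounds in distributed optimization concern the effort needed to find a minimizer or a stationary point [6]–[9]. Exact worst-case rates of tracking methods are studied in [10]. Closer to our question are the order barriers of numerical integration. Those for parallel Runge–Kutta schemes [11] apply to one family of formulas. Those for initial value problems [12] apply to all algorithms, and show that randomization gains half an order, but they count only evaluations. Such a count gives nothing here, because one evaluation per step reproduces the gradient method exactly when communication is free.

We prove a barrier that comes from the joint limits on evaluations and communication. The Gradient Tracking follows its reduced system to order two (Proposition 1). In dimension $d\ge3$, this is optimal among deterministic algorithms with the same budget on every strongly connected network that is not complete. With $a\ge1$ evaluations and $b\in(0,D)$ rounds per step, the best deterministic order available on all networks of diameter $D$ is

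$$2+\left\lfloor\frac{a-1}{1-b/D}\right\rfloor,$$

and the best randomized order is larger by $1/2$ (Corollary 1). To our knowledge, neither these lower bounds nor this trade-off were known.

Several ingredients come from earlier work. Placing the information at distant agents follows [6], and hiding the location of the next useful evaluation is in the spirit of pointer chasing [13]. The use of bumps that an algorithm never sees, and the random sampling of residuals, are standard in information-based complexity, see [12]. Our matching algorithm is a Picard iteration on a sliding window, as in [14]; see also [15]. The new steps are a family of nested bumps and a bound on how often one evaluation can uncover two consecutive bumps.

Section II defines the model and treats the Gradient Tracking. Section III states a bound for a guessing game on a network, from which Section IV derives the barrier. Section V gives the matching algorithms.

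*Notation:* Norms are Euclidean, $e_1$ is the first coordinate vector, $\mathrm{COL}$ stacks vectors, and $\mathbf 1:=1_N\otimes I_d$. Asymptotic statements refer to $\gamma\to0$. Constants may depend on the network and the budget, but not on $\gamma$ or on the costs.

## II. Problem Set-Up and Order of the Gradient Tracking

### A. Preliminaries

Each agent $i\in\{1,\dots,N\}$ has access to a cost $f_i:\mathbb R^d\to\mathbb R$, and $f:=\sum_i f_i$. All agents know an initial point $y^0$.

*Assumption 1 (Costs):* Each $f_i$ has a $1$-Lipschitz gradient, $\|\nabla f_i(y^0)\|\le1$, and $f$ is radially unbounded.

This is the class of [4], normalized by rescaling the variable and the costs.

*Assumption 2 (Network):* The agents communicate over a strongly connected directed graph $\mathcal G$.

We write $\mathrm{dist}(i,j)$ for the least number of hops that carry a message from $i$ to $j$. The reduced system of [4] is

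$$y^{t+1}=\Psi(y^t),\qquad \Psi(x):=x-\gamma g(x),\qquad g:=\nabla f/N. \tag{1}$$

We follow it for one unit of slow time, that is, for $T:=\lfloor1/\gamma\rfloor$ steps, where $\gamma\le1$.

A *distributed algorithm* knows $\mathcal G$, $\gamma$ and $y^0$, and works in rounds. In a round, each agent $i$ evaluates $(f_i,\nabla f_i)$ at any number of adaptively chosen points, possibly none. It then sends arbitrary messages along its outgoing edges. Hence an answer obtained by $i$ in round $\tau$ can affect the evaluations of $j$ only from round $\tau+\mathrm{dist}(i,j)$ on. At the end, each agent outputs an estimate $\hat y_i$ of $y^T$. A randomized algorithm may use a shared random seed.

*Definition 1:* An algorithm has *budget* $(a,b)$ if every run uses at most $Q=aT+o(T)$ evaluations per agent and $R=bT+o(T)$ rounds, with $Q$ and $R$ independent of the costs and the seed. Its error is

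$$\mathrm{err}(\gamma):=\sup\ \max_i\big(\mathbb E\|\hat y_i-y^T\|^2\big)^{1/2},$$

where the supremum is over the costs satisfying Assumption 1. Its *order* is the supremum of the exponents $k$ for which $\mathrm{err}(\gamma)=O(\gamma^k)$.

By translation, the choice of $y^0$ is immaterial. For the upper bounds we take $y^0=0$, so that $\|g(x)\|\le1+\|x\|$. For $m\le T$ we have $(1+\gamma)^m-1\le2\gamma m\le2$, and therefore

$$\|y^m\|\le2,\qquad \mathrm{Lip}(\Psi^m-\mathrm{id})\le2\gamma m,\qquad \mathrm{Lip}(\Psi^m)\le3. \tag{2}$$

### B. Gradient Tracking as a Second-Order Approximation

Let $W$ be doubly stochastic, with positive entries exactly on the diagonal and on the edges of $\mathcal G$. Set $\mathcal W:=W\otimes I_d$ and $G^t:=\mathrm{COL}(\nabla f_1(x_1^t),\dots,\nabla f_N(x_N^t))$. The Gradient Tracking is

$$x^{t+1}=\mathcal Wx^t-\gamma s^t,\qquad s^{t+1}=\mathcal Ws^t+G^{t+1}-G^t, \tag{3}$$

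which we start from $x^0=\mathbf 1y^0$ and $s^0=G^0$. With the outputs $\hat y_i=x_i^T$, it has budget $(1,1)$.

*Proposition 1:* Let Assumptions 1 and 2 hold. There exist $C>0$ and $\rho\in(0,1)$ such that, for all sufficiently small $\gamma$, all $i$ and all $t\le T$,

$$\|x_i^t-y^t\|\le C(\gamma^2+\gamma\rho^t).$$

In particular, $\mathrm{err}(\gamma)=O(\gamma^2)$.

*Proof:* Let $\bar x^t:=\mathbf 1^\top x^t/N$, $\Pi:=I-\mathbf 1\mathbf 1^\top/N$ and $\psi^t:=\mathrm{COL}(\Pi x^t,\gamma\Pi s^t)$. Since $\mathbf 1^\top s^t=\mathbf 1^\top G^t$, we have

$$\|\bar x^{t+1}-\Psi(\bar x^t)\|\le\gamma\|\psi^t\|, \tag{4a}$$

$$\psi^{t+1}=\begin{bmatrix}\Pi\mathcal W&-I\\0&\Pi\mathcal W\end{bmatrix}\psi^t+\gamma\begin{bmatrix}0\\ \Pi(G^{t+1}-G^t)\end{bmatrix}. \tag{4b}$$

The matrix in (4b) is Schur because $W$ is primitive. It is therefore a contraction in some norm $|\cdot|$. Moreover,

$$x^{t+1}-x^t=(\mathcal W-I)\Pi x^t-\gamma\Pi s^t+\mathbf 1(\bar x^{t+1}-\bar x^t).$$

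As long as $\|\bar x^t\|\le3$, this gives $\|G^{t+1}-G^t\|=O(\|\psi^t\|+\gamma)$. Thus $|\psi^{t+1}|\le\rho|\psi^t|+O(\gamma^2)$ for a fixed $\rho<1$ and all small $\gamma$.

Since $\psi^0=O(\gamma)$, we obtain $\psi^t=O(\gamma\rho^t+\gamma^2)$. By (2) and (4a),

$$\|\bar x^{t+1}-y^{t+1}\|\le3\gamma\sum_{u\le t}\|\psi^u\|=O(\gamma^2).$$

In particular $\|\bar x^{t+1}\|\le3$, so these estimates hold up to time $T$ by induction. Finally, $\|x_i^t-\bar x^t\|\le\|\psi^t\|$. ■

## III. A Bound on Guessing a Random Walk Over a Network

This section isolates the communication argument behind the barrier.

*Definition 2:* Let $M\ge2$ and $D>0$. The graph is *$(M,D)$-separated* if it has a set $\mathcal A$ of $M$ agents satisfying one of the following:

1. $\mathrm{dist}(i,j)\ge D$ for all distinct $i,j\in\mathcal A$;
2. $\mathcal A=\{i,j\}$ and $\mathrm{dist}(i,j)+\mathrm{dist}(j,i)\ge2D$.

Fix such a set and an even integer $K\ge2$. Let the *labels* $\xi_{i,t}$, for $i\in\mathcal A$ and $0\le t<T$, be independent and uniform on $\{0,\dots,K-1\}^3$. They define the random walk

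$$S_t:=\sum_{u<t}\sum_{i\in\mathcal A}\xi_{i,u}.$$

The agents work in rounds as before, with evaluations replaced by probes. A *probe* by $i\in\mathcal A$ consists of an index $t$ and a guess $w\in\mathbb Z^3$. It returns $\xi_{i,t}$ and tells whether $w=S_t$. The pair $(i,t)$ is a *hit* if the first probe of agent $i$ with index $t$ has a correct guess.

*Theorem 1:* Let $\mathcal G$ satisfy Assumption 2 and be $(M,D)$-separated. For every deterministic protocol with at most $R$ rounds and $Q$ probes per agent, the expected number of hits is at most

$$H:=T+(M-1)\Big(\frac RD+1\Big)+\frac{8M^2Q}{K}. \tag{5}$$

*Proof:* See the Appendix. ■

The first term allows one hit per index, which an agent can obtain by letting the others probe first. The second reflects that an index with several hits costs $D$ rounds. The third accounts for luck and exhaustive search, and uses the transience of the walk in dimension three.

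## IV. The Order Barrier

We now encode several copies of the game, at different scales, in one optimization problem. Let $d=3$ and $y^0=e_1$, and fix an integer $q\ge2$.

For each *level* $l\in\{1,\dots,q-1\}$, draw labels $\xi_{i,t,l}$ as in Section III. At level $q$, draw $\xi_{i,t,q}$ uniformly from $\{-e_1,e_1\}$. All labels are independent and have norm at most $2K$. Put $S_{t,l}:=\sum_{u<t}\sum_{i\in\mathcal A}\xi_{i,u,l}$.

Let $\chi$ be a smooth function, supported in the open unit ball, that equals one near the closed ball of radius $1/2$. Let $C_\chi\ge1$ bound the Hessian norm of $z\mapsto\chi(z)\,\xi^\top z$ for all unit vectors $\xi$. Define

$$\epsilon:=\frac1{64qNKC_\chi},\qquad \lambda:=1-\frac\gamma2,\qquad \delta_l:=\frac\gamma2(\epsilon\gamma)^l,\qquad r_l:=\frac{\delta_{l-1}}8.$$

Note that $1/2\le\lambda^t\le1$ for $t\le T$. For $1\le l\le q+1$, let

$$c_{t,l}:=\lambda^t\Big(e_1+\sum_{m=1}^{l-1}\delta_mS_{t,m}\Big),$$

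and let $B_{t,l}$ be the open ball with center $c_{t,l}$ and radius $r_l$. This ball depends only on labels of levels below $l$.

The agents outside $\mathcal A$ receive $f_i(x):=\|x\|^2/4$. Each $i\in\mathcal A$ receives

$$f_i(x):=\frac{\|x\|^2}4-\sum_{t=0}^{T-1}\sum_{l=1}^q\frac{N\lambda^{t+1}\delta_l}{\gamma}\,\chi\Big(\frac{x-c_{t,l}}{r_l}\Big)\,\xi_{i,t,l}^\top(x-c_{t,l}). \tag{6}$$

*Lemma 1:* The following hold for every realization of the labels.

(i) The balls $B_{t,1}$, $0\le t<T$, are disjoint. For $l\le q$, the ball $B_{t,l+1}$ lies within distance $r_l/2$ of $c_{t,l}$.

(ii) The costs are smooth, satisfy $I/4\preceq\nabla^2f_i\preceq3I/4$, and obey Assumption 1.

(iii) The trajectory of (1) is $y^t=c_{t,q+1}$ for $t\le T$.

*Proof:* The centers $c_{t,1}=\lambda^te_1$ are at least $\gamma/4=4r_1$ apart. Also $r_{l+1}\le r_l/4$ and

$$\|c_{t,l+1}-c_{t,l}\|\le2KMT\delta_l\le16KM\epsilon\,r_l\le r_l/4.$$

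This proves (i).

The coefficient of a level-$l$ term in (6) is at most $8N\epsilon r_l$. The Hessian of that term therefore has norm at most $16NKC_\chi\epsilon=1/(4q)$. By (i), each point belongs to the supports of at most $q$ terms, which gives the Hessian bounds. Since $y^0=c_{0,l}$ for all $l$, we also have $\|\nabla f_i(y^0)\|\le1/2+16qNK\epsilon r_1\le1$. This proves (ii).

Near $c_{t,q+1}$, the cutoffs with index $t$ equal one and all others vanish. Hence

$$\Psi(c_{t,q+1})=\lambda c_{t,q+1}+\lambda^{t+1}\sum_{l=1}^q\delta_l\sum_{i\in\mathcal A}\xi_{i,t,l}=c_{t+1,q+1},$$

and (iii) follows. ■

For $i\in\mathcal A$, $t<T$ and $l\le q$, we say that an evaluation by agent $i$ at $x$ *opens* the triple $(i,t,l)$ if $x\in B_{t,l}$. Let $V$ be the number of pairs $(i,t)$ for which $(i,t,q)$ is never opened.

*Lemma 2:* For every algorithm with at most $Q$ evaluations per agent and $R$ rounds,

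$$q\,\mathbb EV\ge qMT-MQ-(q-1)H, \tag{7}$$

where the expectation is over the labels and the seed.

*Proof:* For $l<q$, let $H_l$ count the pairs $(i,t)$ for which $(i,t,l)$ and $(i,t,l+1)$ are first opened by the same evaluation. By Lemma 1(i), the triples first opened by one evaluation belong to a single pair and have consecutive levels. The number of opened triples is thus at most $MQ+\sum_{l<q}H_l$. It is also at least $q(MT-V)$. It remains to prove that $\mathbb EH_l\le H$.

Fix $l<q$, and condition on the seed and on all labels of the other levels. The balls $B_{t,l}$ are then fixed. We simulate the algorithm by a protocol for the game with labels $\xi_{i,t,l}$.

Consider an evaluation by $i\in\mathcal A$ at $x$. If $x$ lies in none of the balls $B_{t,l}$, then by Lemma 1(i) the answer does not depend on the labels of level $l$. No probe is needed.

Otherwise $x\in B_{t,l}$ for a unique $t$. The agent makes the probe $(t,w)$, where $w$ is a point of $\mathbb Z^3$ nearest to $(x-c_{t,l})/(\lambda^t\delta_l)$. Since $r_{l+1}/(\lambda^t\delta_l)\le1/4$,

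$$x\in B_{t,l+1}\ \Longrightarrow\ w=S_{t,l}. \tag{8}$$

If the guess is wrong, all terms of (6) above level $l$ vanish near $x$. If it is correct, the agent knows $S_{t,l}$, and hence all centers with index $t$. In either case, the returned label $\xi_{i,t,l}$ suffices to compute $f_i(x)$ and $\nabla f_i(x)$.

This protocol uses at most $Q$ probes per agent and $R$ rounds. By (8), each pair counted by $H_l$ is a hit. Theorem 1 now gives $\mathbb EH_l\le H$. ■

With these lemmas we can prove the main result. For $a\ge1$ and $0<b<D$, write

$$\kappa:=\frac{a-1}{1-b/D}.$$

*Theorem 2:* Let $\mathcal G$ satisfy Assumption 2 and be $(M,D)$-separated. Let $d\ge3$, $a\ge1$ and $0<b<D$, and set

$$q:=2+\Big\lfloor\frac{M}{M-1}\,\kappa\Big\rfloor.$$

There exists $c>0$ such that every algorithm with budget $(a,b)$ satisfies, for all sufficiently small $\gamma$,

$$\mathrm{err}(\gamma)\ge\begin{cases}c\,\gamma^{q}&\text{if it is deterministic,}\\ c\,\gamma^{q+1/2}&\text{if it is randomized.}\end{cases}$$

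The bounds remain valid if the costs are required to be smooth with $I/4\preceq\nabla^2f_i\preceq3I/4$.

*Proof:* It suffices to treat $d=3$, since further coordinates can enter the costs through the term $\|x\|^2/4$ alone. The choice of $q$ gives

$$\omega:=(q-1)(M-1)(1-b/D)-M(a-1)>0.$$

Substituting (5) and the budget into (7), we get

$$q\,\mathbb EV\ge\Big(\omega-\frac{8(q-1)M^2a}{K}-o(1)\Big)T.$$

Fix an even $K\ge32(q-1)M^2a/\omega$. Then $\epsilon$ does not depend on $\gamma$, and for small $\gamma$,

$$\mathbb EV\ge\frac{\omega T}{2q},\qquad \delta_q=\frac{\epsilon^q}2\gamma^{q+1}. \tag{9}$$

No ball $B_{t,l}$ with $l\le q$ depends on the labels of level $q$. Such a label affects an answer only if its triple is opened. Changing unopened labels of level $q$ therefore leaves the entire run unchanged. On the other hand, by Lemma 1(iii), each of them contributes $\pm\lambda^T\delta_qe_1$ to $y^T$.

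Suppose the algorithm is deterministic, and choose a realization with $V\ge\mathbb EV$. Set all its unopened labels of level $q$ first to $e_1$ and then to $-e_1$. The two problems produce the same outputs, while their values of $y^T$ are $2\lambda^T\delta_qV\ge\delta_qV$ apart. Hence $\mathrm{err}(\gamma)\ge\delta_q\mathbb EV/2$.

Suppose the algorithm is randomized. Condition on the seed, on the levels below $q$, and on the identities and values of the opened labels of level $q$. The outputs are then fixed, and the remaining $V$ labels are independent and uniform on $\{\pm e_1\}$. The conditional mean square error of each output is at least $\lambda^{2T}\delta_q^2V$. Averaging gives $\mathrm{err}(\gamma)^2\ge\delta_q^2\,\mathbb EV/4$.

Both claims now follow from (9) and $T\ge1/(2\gamma)$. ■

*Remark 1:* The costs (6) depend on $\gamma$, and their third derivatives are not bounded uniformly in $\gamma$. Theorem 2 is a worst-case statement for the class of [4]. It makes no claim about classes with bounds on higher derivatives.

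## V. Matching Algorithms and the Optimal Order

Let $\mathcal G$ have diameter $D$, and take $y^0=0$. In a *batch*, all agents evaluate their gradients at a common list of points and forward the answers for $D$ rounds. Every agent then knows $g$ at these points. A *single step* of (1) takes one batch with one point.

Fix integers $p,J\ge1$ and let $L:=J+p-1$. A *block* approximates $L$ steps of (1), starting from a point $x$ and an estimate $v$ of $g(x)$. It first sets $v_0=\dots=v_{L-1}=v$. Then, for $l=1,\dots,p$, it performs the following sweep.

1. Form $x_m:=x-\gamma\sum_{u<m}v_u$ for the $J$ indices $l-1\le m\le l+J-2$.
2. Run one batch at these points, and replace each corresponding $v_m$ by $g(x_m)$.

The block returns $x^+:=x-\gamma\sum_{u<L}v_u$.

*Lemma 3:* Let $L\gamma\le1/5$, $\|x\|\le3$, $\|v\|\le4$ and $\|v-g(x)\|\le6L\gamma$. Then

$$\|x^+-x\|\le5L\gamma,\qquad \|x^+-\Psi^L(x)\|\le11(L\gamma)^{p+2}.$$

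*Proof:* We have $\|g\|\le5$ on the ball of radius $4$. By induction, every $v_m$ has norm at most $5$, and the points $x_m$, $x^+$ and $\Psi^m(x)$, $m\le L$, lie within $5L\gamma$ of $x$. Initially, therefore, $\|v_m-g(\Psi^m(x))\|\le11L\gamma$ for every $m$.

We claim that, after $l$ sweeps, this error is zero for $m\le l-1$ and at most $11(L\gamma)^{l+1}$ for $m\le l+J-2$. This holds for $l=0$. Assume it for $l-1$. In sweep $l$, the point $x_{l-1}$ is formed from exact entries and so is exact. Every point of the sweep uses only entries with $u\le l+J-3$, so its error is at most $L\gamma\cdot11(L\gamma)^l$. Since $g$ is $1$-Lipschitz, the claim follows.

For $l=p$ the claim covers all $L$ entries, which gives the bound on $x^+$. ■

*Theorem 3:* Let Assumptions 1 and 2 hold, and let $\mathcal G$ have diameter $D$. Let $a\ge1$, $0<b<D$ and $k:=2+\lfloor\kappa\rfloor$. In every dimension, there exist a deterministic and a randomized algorithm with budget $(a,b)$ whose errors are, respectively,

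$$O(\gamma^k)\qquad\text{and}\qquad O\big(\gamma^{k+1/2}\sqrt{\log(1/\gamma)}\big).$$

*Proof:* Take $p:=k-1$, and fix $J$ so large that $pD\le bL$. The deterministic algorithm is a sequence of *stages*. After $t$ steps have been covered, the next stage is a block if more than $bt$ rounds have been used and $t+L\le T$. Otherwise it is a single step. Each stage computes $g$ at its starting point, and this value serves as $v$ in the next stage. One initial batch provides $g(y^0)$.

*Budget.* A single step increases the number of rounds minus $bt$ by $D-b>0$. A block changes it by $pD-bL\le0$. The switching rule therefore gives $R=bT+O(1)$. A single step uses one evaluation and $D$ rounds, and a block uses $pJ$ evaluations and $pD$ rounds. Both satisfy

$$\text{evaluations}+\frac{p-1}{D}\cdot\text{rounds}=p\cdot\text{steps}.$$

Since $p-1\le\kappa$, it follows that

$$Q=\big(1+(p-1)(1-b/D)\big)T+O(1)\le aT+O(1).$$

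*Accuracy.* The *defect* of a stage is the exact endpoint of (1), run from the starting point of the stage, minus the computed endpoint. While the hypotheses of Lemma 3 hold, every defect is $O(\gamma^{k+1})$ and every stage moves the state by at most $5L\gamma$. There are at most $T$ stages, so by (2) every computed endpoint is within $O(\gamma^k)$ of the corresponding $y^t$. For small $\gamma$ it has norm at most $3$. The hypotheses of Lemma 3 thus hold throughout by induction, and the first bound follows.

*Randomization.* Divide the stages into consecutive groups of $n:=\lceil\log(1/\gamma)\rceil$, the last possibly shorter. Suppose a group has $n'$ stages with defects $\Delta_1,\dots,\Delta_{n'}$, covers $m$ steps, and leads from $x$ to $x'$. After running it, draw $\nu$ uniformly from $\{1,\dots,n'\}$. Compute $\Delta_\nu$ with at most $L$ single steps, and replace $x'$ by $x'+n'\Delta_\nu$.

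This adds $O(T/n)=o(T)$ evaluations and rounds. Each correction has norm $O(n'\gamma^{k+1})\le\gamma$, and these norms sum to $O(\gamma^k)$. The preceding induction therefore remains valid in every run.

Telescoping and (2) give $\Psi^m(x)=x'+\sum_r\Delta_r+O(n^2\gamma^{k+2})$. Hence the errors $z$ and $z^+$ with respect to (1), before and after the corrected group, satisfy

$$z^+=z+\eta+O(\gamma m\|z\|)+O(n^2\gamma^{k+2}),\qquad \eta:=n'\Delta_\nu-\sum_r\Delta_r.$$

The vectors $\eta$ are martingale differences of norm $O(n\gamma^{k+1})$, and there are $O(T/n)$ of them. By Doob's inequality, the largest norm of their partial sums has mean square $O(n\gamma^{2k+1})$. The numbers $\gamma m$ sum to at most one. Gronwall's inequality then bounds the final root mean square error by $O(\sqrt n\,\gamma^{k+1/2}+n\gamma^{k+1})$, which proves the second bound. ■

Theorems 2 and 3 together identify the optimal order.

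*Corollary 1:* Let $d\ge3$ and let Assumptions 1 and 2 hold.

(i) On every graph that is not complete, the best deterministic order with budget $(1,1)$ is $2$, and the Gradient Tracking attains it. The best randomized order is $5/2$.

(ii) On every undirected graph of diameter $D$, the best deterministic order with budget $(1,b)$ is $2$ for all $0<b<D$. With $b=D$, the error can be zero.

(iii) Let $D\ge1$ be an integer, $a\ge1$ and $0<b<D$. The largest order attainable with budget $(a,b)$ on every graph of diameter $D$ is $2+\lfloor\kappa\rfloor$ for deterministic algorithms and $5/2+\lfloor\kappa\rfloor$ for randomized ones.

*Proof:* The algorithms are given by Proposition 1, Theorem 3 and, for $b=D$, by single steps.

A graph that is not complete is $(2,3/2)$-separated, and an undirected graph of diameter $D$ is $(2,D)$-separated. Since $\kappa=0$ when $a=1$, Theorem 2 gives the lower bounds in (i) and (ii).

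For (iii), choose $M$ so large that $M\kappa/(M-1)<\lfloor\kappa\rfloor+1$. If $D$ is even, join $M$ paths of length $D/2$ at a common endpoint. If $D$ is odd, attach a path of length $(D-1)/2$ to each vertex of a complete graph on $M$ vertices. These undirected graphs have diameter $D$ and are $(M,D)$-separated. Theorem 2 applies to them with $q=2+\lfloor\kappa\rfloor$. ■

For example, on a sufficiently large star with one round per step, $a\ge1$ evaluations per step give deterministic order exactly $\lfloor2a\rfloor$.

## VI. Conclusion

For costs with Lipschitz gradients in dimension at least three, and on any strongly connected network that is not complete, no deterministic redesign of the Gradient Tracking with the same budget follows the reduced system to a higher order. We determined the exact price of each further order in the worst case over networks of a given diameter, and showed that randomization is worth half an order. Two questions remain open: the dimensions one and two, and the exact order on those individual networks and budgets for which Theorems 2 and 3 give different exponents.

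## Appendix

### A. Proof of Theorem 1

We construct a small random set of labels, called *conceded*, such that the hits outside it respect the communication delays. We then count those hits.

*Step 1 (Point probabilities).* A sum of $n\ge1$ independent labels takes any given value with probability at most

$$\pi_n:=\min\{K^{-3},n^{-3/2}\}.$$

The first bound follows by conditioning on all labels but one. For the second, since $K$ is even, each coordinate of a label is a fair bit plus an independent even integer. The largest point probability of a sum of $n$ fair bits is at most $n^{-1/2}$, and the three coordinates are independent. Splitting at $n=K^2$ gives

$$n\pi_n\le\frac1K,\qquad \sum_{n\ge1}\pi_n\le\frac3K. \tag{10}$$

*Step 2 (The order seen by one agent).* Fix $i\in\mathcal A$. Give a probe made by $j$ in round $\tau$ the *key* $\tau+\mathrm{dist}(j,i)$. List all probes by increasing key. Break ties by round, then by agent, and then by the order in which that agent makes them.

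If a probe by $j$ in round $\tau$ can affect agent $j'\ne j$ in round $\tau'$, then $\tau'\ge\tau+\mathrm{dist}(j,j')>\tau$. By the triangle inequality, it is listed before all probes of $j'$ in round $\tau'$. The probes of each single agent also keep their order. Thus the answers to an initial part of the list determine whether there is a next probe, and what it is. The list has at most $MQ$ entries.

*Step 3 (An observer).* An observer reads this list and exposes labels as it goes, without affecting the protocol. Let $n(t)$ be the current number of unexposed labels with index less than $t$. A wrong guess $(t,w)$ that has already been read is *pending* while $n(t)\ge1$. Put

$$\Phi:=\sum_{\text{pending }(t,w)}\pi_{n(t)}.$$

The observer treats a probe $(t,w)$ by agent $j$ as follows.

1. It reads whether $w=S_t$. If so, it exposes all unexposed labels with index less than $t$.
2. It exposes $\xi_{j,t}$, if this label is still unexposed.
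3. While $\Phi>1/2$, it exposes an unexposed label of smallest index, breaking ties by agent.

The labels exposed by rules 1 and 3 are *conceded*.

Each action of the observer is determined by what it has already seen. Between two probes, all guesses that have been read and are not pending involve only exposed labels. Given the observer's history, the unexposed labels therefore have the uniform product law, conditioned on all pending guesses being wrong. By the union bound, this event has product probability at least $1-\Phi\ge1/2$.

Consequently, if the next probe has $n(t)=n\ge1$, its guess is correct with conditional probability at most $2\pi_n$. By (10), rule 1 concedes on average at most $2n\pi_n\le2/K$ labels at this probe. Its expected total is at most $2MQ/K$.

Each concession by rule 3 occurs when $\Phi>1/2$, and it lowers $n(t)$ by one for every pending guess. Sum $\Phi$ over the instants just before these concessions. A given guess contributes each $\pi_n$ at most once, so by (10) the sum is at most $3MQ/K$. Rule 3 thus concedes at most $6MQ/K$ labels.

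Run one such observer for each $i\in\mathcal A$, and discard every hit whose label is conceded by at least one of them. The expected number of discarded hits is at most $8M^2Q/K$.

*Step 4 (The remaining hits).* Let $\tau(i,t)$ be the round of the first probe of agent $i$ with index $t$. Any two remaining hits $(j,u)$ and $(i,t)$ with $u<t$ satisfy

$$\tau(i,t)\ge\tau(j,u)+\mathrm{dist}(j,i). \tag{11}$$

Otherwise, the observer of $i$ would read the correct guess of $(i,t)$ before any probe of $j$ with index $u$. After rule 1, the label $\xi_{j,u}$ would be exposed although rule 2 had never been applied to it. It would then be conceded, a contradiction.

Call an index *shared* if it carries at least two remaining hits, and let $u<t$ be shared. In case 1 of Definition 2, each remaining hit at $t$ can be compared with a remaining hit at $u$ by a different agent. By (11), the earliest round of a remaining hit increases by at least $D$ from $u$ to $t$. In case 2, adding (11) for the two directions shows that the mean of the two rounds increases by at least $D$.

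All rounds lie between $1$ and $R$, so there are at most $R/D+1$ shared indices. The remaining hits therefore number at most $T+(M-1)(R/D+1)$. Adding the discarded hits gives (5). ■
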